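# A SHORT PROOF OF THE OPTIMALITY CONDITION FOR CONSTRAINED DISCONTINUOUS PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short self-contained proof of the necessary optimality condition of Ermoliev and Norkin [2] for a lower semicontinuous, locally integrable function on a closed, possibly nonconvex, subset of $R^n$. One elementary inequality replaces epi-convergence and the convergence theorem for minimizers, and one normalization replaces the case analysis. As in [2], the minimizer and its value must be limits of continuity points and their values. In contrast to [2], these points need not be feasible.

**Key words:** Discontinuous Optimization, Necessary Optimality Conditions, Mollifier Subgradients, Normal Cones, Cosmic Space.

## Contents

1. Introduction
2. Averaged functions, normals and subgradients
3. Necessary optimality conditions
4. On mollifiers with unbounded support

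## 1 Introduction

In this paper we return to the main result of Ermoliev and Norkin [2], which concerns the problem

$$\text{minimize } F(x) \tag{1}$$

$$\text{subject to } x\in K\subseteq R^n, \tag{2}$$

with $F$ lower semicontinuous (lsc) and locally integrable, and $K$ closed. Suppose that a local minimizer $x$ is a limit of continuity points $x^j\in K$ of $F$ with $F(x^j)\to F(x)$. Theorem 4.1 of [2] asserts that

$$-\overline{\partial}_\psi F(x)\cap\overline N_K(x)\neq\emptyset, \tag{3}$$

that is, some mollifier subgradient, possibly of infinite length, is opposite to a normal to $K$.

The proof in [2] adds a quadratic term to $F$ and averages the sum. It quotes from Ermoliev, Norkin and Wets [3] that these averages epi-converge relative to the feasible set near $x$, and that their minimizers converge. It then treats zero, finite and infinite limits of gradients separately. We know of no other direct proof. For strongly lsc functions one could also approach (3) through the optimality condition in limiting and horizon subgradients, followed by approximation of subgradients under epi-convergence (see Rockafellar and Wets [7, Chapter 8], Burke and Hoheisel [1, Lemma 3.4]). That route needs still more theory.

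The proof below uses none of these results. We translate the feasible set so that $x$ lands on a nearby continuity point, and minimize one averaged function plus a quadratic term. Comparing two values shows that the new minimizer is close to $x$. We then divide its first order condition by one plus the length of the gradient and pass to the limit once. Because of the translation, the assumption $x^j\in K$ is not needed. As a result we also obtain Proposition 4.2 of [2], which is proved there by a separate argument with relaxed constraints.

The ingredients have precedents. The quadratic term is used in [2]. The scheme of penalizing, normalizing and passing to the limit is that of McShane's proof of the multiplier rule [6]. The picture of the cosmic space as a ball comes from Rockafellar and Wets [7, Chapter 3]. Lower bounds on uniform neighborhoods of a set, and estimates of a similar kind based on Ekeland's principle, appear in Lassonde [5, Sections 4, 5]. Small translations of sets are familiar from the extremal principle of Kruger and Mordukhovich (see [4]). Our contribution is their combination into a direct proof of (3).

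Section 2 explains the notation in (3). The theorem is proved in Section 3, where we also discuss its assumptions. Section 4 extends the proof to mollifiers with unbounded support and small tails.

## 2 Averaged functions, normals and subgradients

The notions below are those of [2]. We write $\mathbf B$ for the closed unit ball. Continuity and lower semicontinuity always refer to $F$ as a function on $R^n$.

**Definition 2.1** *A function $F:R^n\to R$ is strongly lsc if it is lsc and every point $x$ is a limit of continuity points $x^j$ of $F$ with $F(x^j)\to F(x)$.*

**Definition 2.2** *Mollifiers are probability densities $\psi^k$ vanishing outside $\rho_k\mathbf B$, where $\rho_k\to0$. The averaged functions of a locally integrable $F$ are*

$$F^k(u)=\int_{R^n}F(u-w)\psi^k(w)\,dw.$$

*We call the mollifiers smooth if all $F^k$ are of class $C^1$.*

This includes all mollifiers of class $C^1$, by differentiation under the integral sign.

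For $z\in K$, the tangent cone $T_K(z)$ consists of the limits of quotients $(z^i-z)/\tau_i$ with $z^i\in K$, $\tau_i\downarrow0$. The normal cones are

$$\hat N_K(z)=\{v\mid \langle v,w\rangle\le0\ \text{ for all } w\in T_K(z)\},$$

$$N_K(x)=\{\lim_j v^j\mid v^j\in\hat N_K(z^j),\ z^j\in K,\ z^j\to x\}.$$

If a $C^1$ function $h$ has a local minimum on $K$ at $z$, then $\langle\nabla h(z),w\rangle=\lim_i\,(h(z^i)-h(z))/\tau_i\ge0$ for each tangent vector $w$. This is *Fermat's rule*: $-\nabla h(z)\in\hat N_K(z)$.

**Definition 2.3** *The cosmic space $\overline{R^n}$ consists of pairs $(e,a)$ of a unit vector $e$ and a length $a\in[0,+\infty]$, with all pairs of length zero identified to one point $\overline0$. Convergence $(e_k,a_k)\to(e,a)$ means that $a_k\to a$ and, unless $a=0$, that $e_k\to e$. We put $-(e,a)=(-e,a)$. A vector $g\neq0$ is regarded as $(g/\|g\|,\|g\|)$, and the zero vector as $\overline 0$.*

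**Definition 2.4** *The extended mollifier subdifferential $\overline\partial_\psi F(x)$ is the set of cluster points in $\overline{R^n}$ of all sequences $\nabla F^k(u^k)$ with $u^k\to x$ in $R^n$. The extended normal cone $\overline N_K(x)$ consists of $\overline0$ and all pairs $(e,a)$ with $e\in N_K(x)$.*

The pairs in Definition 2.3 are polar coordinates on $\mathbf B$ with a rescaled radius. Indeed, the map $(e,a)\mapsto\frac a{1+a}e$, with value $e$ for $a=+\infty$, is a bijection onto $\mathbf B$ which preserves convergence in both directions and commutes with change of sign. It takes a vector $g$ to $g/(1+\|g\|)$, and $\overline N_K(x)$ onto $N_K(x)\cap\mathbf B$. Thus (3) says exactly that, for some indices $k_1<k_2<\cdots$, points $u^j\to x$ and vector $p$,

$$\frac{\nabla F^{k_j}(u^j)}{1+\|\nabla F^{k_j}(u^j)\|}\longrightarrow p,\qquad -p\in N_K(x). \tag{4}$$

## 3 Necessary optimality conditions

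**Theorem 3.1** *Let $x$ be a local minimizer of a locally integrable function $F:R^n\to R$ on a closed set $K$. Assume that*

*(a) $F$ is lsc at every point of $K$ near $x$;*

*(b) there are continuity points $x^j\to x$ of $F$, not necessarily in $K$, with $F(x^j)\to F(x)$.*

*Then (3) holds for every sequence of smooth mollifiers.*

**Proof.** We may assume that $x=0$ and $F(0)=0$. Choose $r>0$ so that $F$ is nonnegative and lsc at each point of the compact set $C=K\cap r\mathbf B$. Fix $\epsilon\in(0,r)$.

The set $C$ lies in the interior of $\{F>-\epsilon^2/2\}$, so $F>-\epsilon^2/2$ on $C+2\delta\mathbf B$ for some $\delta\in(0,\epsilon]$. By (b), $F<\epsilon^2/2$ in a neighborhood of some point $y\in\delta\mathbf B$. Since $F^k$ averages $F$ over balls of radius $\rho_k\to0$, for all large $k$ we have

$$F^k(y)\le\epsilon^2/2,\qquad F^k(y+u)\ge-\epsilon^2/2\quad\text{for all }u\in C. \tag{5}$$

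For such a $k$, let $z$ minimize $h(u)=F^k(y+u)+\|u\|^2$ on $C$. From $h(z)\le h(0)$ we get

$$\|z\|^2\le F^k(y)-F^k(y+z)\le\epsilon^2<r^2.$$

Hence $z$ is a local minimizer of $h$ on $K$, and Fermat's rule gives

$$-(g+2z)\in\hat N_K(z),\qquad\text{where } g=\nabla F^k(y+z). \tag{6}$$

Now let $\epsilon$ run through a sequence tending to zero, taking the indices $k$ strictly increasing. Then $y\to0$ and $z\to0$, and along a subsequence the bounded vectors $g/(1+\|g\|)$ converge to some $p$. Dividing (6) by $1+\|g\|$ and passing to the limit, we obtain $-p\in N_K(0)$. This is (4). $\square$

Theorem 4.1 of [2] is the case $x^j\in K$. Lower semicontinuity is not repeated in the statement of that theorem, but it is part of the formulation of problem (1), (2) in [2] and is needed for the epi-convergence used there. The next example shows that the statement is false without it.

**Example 3.1** *Let $K=R\times\{0\}\subset R^2$ and*

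$$F(s,t)=\begin{cases}s,&t\ne0,\\ |s|,&t=0.\end{cases}$$

*The origin minimizes $F$ on $K$, and (b) holds with the feasible points $(1/j,0)$. Since $F(s,t)=s$ almost everywhere, $\nabla F^k\equiv(1,0)$. But $N_K(0)=\{0\}\times R$, so (3) fails. Here (a) is violated at the points $(s,0)$ with $s<0$.*

Assumption (b) cannot be omitted either: take $K=R$, $F(0)=-1$ and $F(s)=s$ for $s\ne0$.

**Corollary 3.1** *Let $F$ be strongly lsc and locally integrable, let $K$ be closed, and let the mollifiers be smooth. Then every local minimizer of $F$ on $K$ satisfies (3). If $K$ is nonempty and compact, the set of points satisfying (3) is nonempty and contains all global minimizers.*

**Proof.** Assumptions (a) and (b) hold at every point by Definition 2.1, and an lsc function attains its minimum on a nonempty compact set. $\square$

Proposition 4.2 of [2] gives (3), for compact $K$, at one global minimizer at least. The following example shows why the translation by $y$ matters for the stronger conclusion.

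**Example 3.2** *Let $K=[0,+\infty)$, $F(s)=0$ for $s\le0$ and $F(s)=1-s$ for $s>0$. Take smooth mollifiers vanishing outside $[-\rho_k,0]$. Then $F$ is strongly lsc, $0$ is a local minimizer on $K$, and $N_K(0)=(-\infty,0]$. On $K$ we have $\nabla F^k=-1$, so no sequence of feasible points satisfies (4) at $x=0$. The infeasible points $-2\rho_k$ satisfy it with $p=0$.*

## 4 On mollifiers with unbounded support

Mollifiers with unbounded support, in particular Gaussian ones, are also mentioned in [2]. The same proof applies when their tails are small.

**Proposition 4.1** *Theorem 3.1 remains true for probability densities $\psi^k$ with arbitrary supports, provided that the $F^k$ are well defined and of class $C^1$, and that for all $\eta,M>0$*

$$\lim_{k\to\infty}\ \sup_{\|u\|\le M}\ \int_{\|w\|>\eta}\bigl(1+|F(u-w)|\bigr)\psi^k(w)\,dw=0. \tag{7}$$

**Proof.** Condition (7) survives the reduction to $x=0$, $F(0)=0$, and the supports were used only to obtain (5). Choose $\delta$ and $y$ as before, with $\epsilon^2/4$ in place of $\epsilon^2/2$. Take $\eta\in(0,\delta]$ such that $F<\epsilon^2/4$ on $y+\eta\mathbf B$. The region $\|w\|\le\eta$ contributes at most $\epsilon^2/4$ to $F^k(y)$, and at least $-\epsilon^2/4$ to $F^k(y+u)$ for $u\in C$. By (7), for large $k$ the remaining region contributes at most $\epsilon^2/4$ in absolute value, uniformly in $u\in C$. Hence (5) holds. $\square$

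Condition (7) is satisfied if $F$ is bounded and the mass of $\psi^k$ concentrates at the origin. It is also satisfied if $F$ is locally integrable with at most polynomial growth at infinity and $\psi^k$ is the centered normal density with covariance $\theta_k^2I$, $\theta_k\downarrow0$. Indeed, in this case $\psi^k(w)\le c_ke^{-\|w\|^2}$ for $\|w\|>\eta$, with $c_k\to0$.
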